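# How Well Can Multiagent Knapsack Be Approximated on Single-Crossing Profiles?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiagent knapsack, voters assign utilities to items and a bundle is bought under a budget $b$. A voter receives the utility of her $\lambda$-th best item in the bundle under the Median rule, and the total utility of her $\lambda$ best items under the Best rule. Gupta, Jain and Seetharaman gave an FPTAS for single-crossing profiles when $\lambda=1$. We ask how well these profiles can be handled when $\lambda$ is part of the input, and find that the two rules behave differently. The Best rule has a PTAS for arbitrary costs, but no FPTAS unless P = NP. The Median rule has no PTAS unless P = NP, even for unit costs and $b=2\lambda-1$. Our main algorithm treats the Median rule on single-crossing profiles with unit costs. In polynomial time it finds at most $16b$ items that do as well as the best $b$ items. This yields a constant-factor approximation within the budget whenever $b\ge(1+\delta)\lambda$ for a fixed $\delta>0$. On unrestricted profiles, the same task is as hard as approximating Densest $k$-Subgraph.

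## 1 Introduction

Many collective purchases give each person several options, of which only a few will matter to her. A city opens a number of schools, and a family cares about the three it likes most. A committee is elected, and a voter cares whether a majority of its members share her views. Multiagent knapsack models such decisions by attaching a budget to a committee election with cardinal utilities [9, 10].

For a set $Z$ of items, let $\mathrm{med}_v(Z)$ be the $\lambda$-th largest utility of voter $v$ for an item of $Z$, or $0$ if $|Z|<\lambda$. Let $\mathrm{best}_v(Z)$ be the sum of her $\min(\lambda,|Z|)$ largest such utilities. We study the following two problems from [10].

> **Median-UK / Best-UK** (UK stands for Utilitarian Knapsack)
>
> **Input:** A set $P$ of $m$ items with positive integer costs $c(p)$, $n$ voters with nonnegative integer utilities $\mathrm{util}_v(p)$, a budget $b$, and an integer $\lambda\in[m]$.
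>
> **Task:** Find $Z\subseteq P$ with $c(Z)\le b$ that maximizes the satisfaction $\sum_v\mathrm{med}_v(Z)$, respectively $\sum_v\mathrm{best}_v(Z)$.

Unit costs give committee selection. The case of unit costs and $b=2\lambda-1$ is the median rule in the literal sense. Skowron [18] showed that, in a model of issue voting, this is the right rule for a committee that decides by majority.

**Background.** For $\lambda=1$, the two problems coincide. On single-crossing profiles this case is polynomial for unit costs [20] and pseudo-polynomial in general [9]. Gupta, Jain and Seetharaman [10] obtained an FPTAS for it. They also proved NP-hardness on these profiles for every $\lambda$. Their reduction passes on the weak hardness of the case $\lambda=1$, so it places no limit on approximation.

On unrestricted profiles, the Median rule encodes Densest $k$-Subgraph [19]: items are vertices, each edge approves its two ends, $\lambda=2$ and $b=k$. Adding $k-3$ items approved by everyone, and raising $\lambda$ and $b$ by $k-3$, makes $b=2\lambda-1$. Under the Exponential Time Hypothesis, this case therefore has no constant-factor approximation [14].

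The known results for large $\lambda$ on one-dimensional domains are encouraging. For unit costs, the Best rule is polynomial on single-peaked profiles with positional utilities [17]. It is also polynomial on *voter-interval* approval profiles, where each item is approved by consecutive voters [3, 15]. For the latter, Alimi, Mömke, Popa and Ruderer [2] recently gave a PTAS that covers the unit-cost Median rule, and Li, Tu, Zhang and Cao [13] gave one for minimizing the number of items needed to satisfy a given number of voters.

Geometrically, the top segments of single-crossing rankings are pseudo-halfplanes [12]. Chekuri, Clarkson and Har-Peled [5] approximate multicover by halfspaces in three dimensions within a constant factor when *every* demand must be met. The Median rule also has to decide which demands to meet.

**Our contributions.** We ask how much of the FPTAS for single-crossing profiles survives when $\lambda$ is unbounded. We are not aware of earlier work on this question.

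We first show that Median-UK has no PTAS and that Best-UK is strongly NP-hard, already for unit costs (Theorem 1). The proof also shows that the unit-cost results of [2, 3, 15] do not extend from voter-interval ballots to approval ballots with single-crossing refinements, unless P = NP.

Our main result is that the unit-cost Median rule is nevertheless far easier on single-crossing profiles than in general. We identify $O(m^2)$ canonical bundles such that every solution is dominated, voter by voter, by a chain of canonical bundles whose union is only a constant factor larger. This gives the optimal satisfaction with $16b$ items (Theorem 2). It also gives a constant fraction of the optimum with $b$ items, provided $b/\lambda$ is bounded away from $1$ (Theorem 3).

Finally, Best-UK has a PTAS for arbitrary costs (Theorem 4). This part combines a short structural observation with standard tools. We do not obtain a constant factor for Median-UK with unbounded $\lambda$ when the costs are arbitrary or when $b/\lambda$ tends to $1$.

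| Rule | Restriction | Result | Ref. |
|---|---|---|---|
| Both | $\lambda=1$ | FPTAS | [10] |
| Median | unit costs, $b=2\lambda-1$ | NP-hard to approximate within $399/400$ | Thm. 1 |
| Median | unit costs | optimal satisfaction with $16b$ items | Thm. 2 |
| Median | unit costs, $b\ge(1+\delta)\lambda$, $0<\delta\le1$ | $\delta^2/640$-approximation | Thm. 3 |
| Best | unit costs | no FPTAS unless P = NP | Thm. 1 |
| Best | none | PTAS | Thm. 4 |

*Table 1. Results for single-crossing profiles. Except in the first row, $\lambda$ is part of the input.*

**Preliminaries.** We write $[i,j]=\{i,\dots,j\}$ and $[j]=[1,j]$, and OPT denotes the optimal satisfaction. Both $\mathrm{med}_v$ and $\mathrm{best}_v$ are monotone under adding items. Statements marked (†) are proved in the Appendix.

**Preference profiles.** A profile is *single-crossing* (SC) if the voters can be numbered $1,\dots,n$ so that, for all items $p,q$, the voters with $\mathrm{util}_v(p)\ge\mathrm{util}_v(q)$ are consecutive. We assume that this numbering is given.

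Two items *alternate* if there are voters $x<y<z$ such that $x$ and $z$ strictly prefer one of them and $y$ strictly prefers the other. No two items alternate in an SC profile, and our algorithms use only this property. Voter-interval profiles have it too. Ties can be removed by a known argument (cf. [7]).

**Lemma 1 (†).** *If no two items alternate, then one can compute in polynomial time strict rankings $\succ_v$, consistent with the utilities, such that*
$$x\le y\le z,\quad p\succ_x q,\quad p\succ_z q\quad\Longrightarrow\quad p\succ_y q. \tag{1}$$

We fix such rankings. A *prefix* of a voter is the set of her $j$ highest-ranked items, for some $j$. We write $\mathrm{Top}_v(Z)$ for the set of her $\min(\lambda,|Z|)$ highest-ranked items in $Z$.

## 2 Hardness of Median-UK and Best-UK

**Theorem 1.** *Consider SC profiles without ties, with polynomially bounded utilities, unit costs and $b=2\lambda-1$. On these instances it is NP-hard to approximate Median-UK within a factor $399/400$. Moreover, Best-UK is NP-hard and has no FPTAS unless P = NP.*

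*Proof.* A red/blue colouring *splits* a set if the set receives both colours. Håstad [11] proved that for every $\eta>0$ it is NP-hard to distinguish families of 4-element sets that can all be split at once from families in which every colouring splits at most a $7/8+\eta$ fraction. Let $Q_1,\dots,Q_h\subseteq[a]$ be such a family. We choose $\eta$ so that, in a no-instance, every colouring leaves at least $h/9$ sets unsplit.

We first build *requests* $(H,d)$, each asking for at least $d$ chosen items in $H$. We then make all demands equal and turn the requests into voters.

**Requests.** Let $N=a+2h$, and create disjoint groups of items $G_1,\dots,G_N$. For $i\in[a]$, let $G_i=\{i^{\rm red},i^{\rm blue}\}$. The groups $G_{a+\ell}$ and $G_{a+h+\ell}$ are the red and the blue *witness group* of $Q_\ell$. Each has four items, one for each element of $Q_\ell$. Put $G_0=G_{N+1}=\emptyset$. There are two kinds of requests.

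- *Links.* Let $G_j$ be the witness group of $Q_\ell$ with colour $\gamma$, and let $i\in Q_\ell$. The link with *ends* $(i,j)$ has demand $j-i$. Its set consists of $i^\gamma$, all of $G_{i+1},\dots,G_{j-1}$, and the three items of $G_j$ other than the item for $i$.
- *Counters.* For $g\in[0,N]$, the two counters at $g$ are $(G_1\cup\dots\cup G_g,\ g)$, with ends $(0,g)$, and $(G_{g+1}\cup\dots\cup G_N,\ N-g)$, with ends $(g+1,N+1)$.

Different requests have different ends. A request with ends $(i,j)$ contains every group strictly between $i$ and $j$, and meets no group outside $[i,j]$. Sort the requests by $j$, and then by $i$, as $(H_1,d_1),\dots,(H_K,d_K)$. Say that a set *prefers* $p$ to $q$ if it contains $p$ but not $q$.

**Claim.** *No two items alternate in $H_1,\dots,H_K$.*

Let $p\in G_g$ and $q\in G_{g'}$ with $g<g'$. A request with ends $(i,j)$ that prefers $p$ to $q$ has $i\le g$ and $j\le g'$. A request that prefers $q$ to $p$ has $i\ge g$ and $j\ge g'$. So all requests of the first type precede all requests of the second.

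The two items of $G_i$, for $i\le a$, are separated only by links with left end $i$. Among these, the red links precede the blue ones. For two items of the same witness group, exactly one request prefers the first and exactly one prefers the second. This proves the claim.

**Equal demands.** Let $\mu=KN$. Add *padding* items $z_1,\dots,z_{2\mu}$ and a set $U$ of $N+1$ *universal* items. Set
$$\lambda=\mu+N+1,\qquad b=2\mu+2N+1=2\lambda-1.$$
Define $H'_0=U\cup\{z_1,\dots,z_\mu\}$, $H'_{K+1}=U\cup\{z_{\mu+1},\dots,z_{2\mu}\}$, and
$$H'_t=H_t\cup U\cup\{z_{tN+1},\dots,z_{tN+\mu-d_t}\}\qquad(t\in[K]).$$

Since $0\le d_t\le N$, both ends of the window of padding items are nondecreasing in $t$. The left end is at most $\mu+1$ and the right end is at least $\mu$. Hence each new item belongs to an initial or a final segment of the sequence $H'_0,\dots,H'_{K+1}$. Such an item alternates with no other item, so the claim holds for this sequence too.

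**Voters.** For every $Q_\ell$, create a *test* consisting of one voter for each of the following sets:

- $H'_0$ and $H'_{K+1}$;
- the padded sets of the eight links of $Q_\ell$;
- the padded sets of the counters at $g-1$ and at $g$, where $G_g$ ranges over the four element groups and the two witness groups of $Q_\ell$.

Thus $n\le34h$. Order the voters by the indices of their sets. A bundle *serves* a voter if it contains at least $\lambda$ items of her set.

Suppose that a colouring splits every set. Buy all padding and universal items. From each element group, buy the item of the element's colour. From each witness group of colour $\gamma$, buy the item of some element coloured $\gamma$. These are $b$ items, and they meet every counter. A link with ends $(i,j)$ receives $j-i-1$ items from the groups between its ends. It receives one more from $G_j$ unless the witness is $i$, in which case it receives $i^\gamma$. So every voter is served.

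Conversely, let $|Z|\le b$. We may assume $U\subseteq Z$, since adding a universal item, in exchange for a non-universal one if necessary, harms no voter. If $Z$ has exactly one item of $G_i$, give $i$ that item's colour. Colour the other elements arbitrarily.

Suppose that $Z$ serves the entire test of $Q_\ell$. The sets $H'_0$ and $H'_{K+1}$ have size $\lambda$, so $Z$ contains all padding items. It therefore has at most $N$ items in the groups, and it meets the original demand of every request in the test. The two counters at $g$ now force
$$|Z\cap(G_1\cup\dots\cup G_g)|=g.$$
Thus each of the six groups of $Q_\ell$ contains exactly one item of $Z$. Also, exactly $j-i-1$ items of $Z$ lie strictly between the ends $(i,j)$ of any link of $Q_\ell$.

Let $i$ be the element chosen in the witness group $G_j$ of colour $\gamma$. The link with ends $(i,j)$ forces $i^\gamma\in Z$. This holds for both colours, so $Q_\ell$ is split. In a no-instance, therefore, at least $h/9\ge n/306$ voters are not served.

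**Utilities.** Apply Lemma 1 to the 0/1 utilities given by the voters' sets. Let $M=2000\,n\lambda m$. If voter $v$ ranks $p$ in position $k$, put $\mathrm{util}_v(p)=m+1-k$, and add $M$ if $p$ belongs to her set. This profile is SC and has no ties.

For Median-UK, a yes-instance has $\mathrm{OPT}\ge nM$. A no-instance has
$$\mathrm{OPT}\le\left(1-\tfrac1{306}\right)nM+nm<\tfrac{399}{400}\,nM.$$
For Best-UK, a yes-instance has $\mathrm{OPT}\ge n\lambda M$. A no-instance has
$$\mathrm{OPT}\le n\lambda M-M+n\lambda m\le\left(1-\tfrac1{2n\lambda}\right)n\lambda M.$$
The last gap is inverse polynomial, so an FPTAS would detect it. ∎

The same proof works with the 0/1 utilities themselves. Both hardness results thus hold for approval profiles in which no two items alternate.

## 3 Algorithms for Single-Crossing Profiles

### 3.1 When Costs Are Unit: Median-UK

In this subsection all costs are $1$. We assume $\lambda\le b\le m$, since the problem is trivial otherwise.

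**Theorem 2.** *Given an instance of Median-UK with an SC profile and unit costs, one can find in polynomial time a bundle of at most $9b+7\lambda\le16b$ items whose satisfaction is at least OPT.*

We first give the intuition. Picture the items as lines and the voters as positions on the horizontal axis, with higher lines preferred. The $\lambda$-th highest line traces a curve, the $\lambda$-level, which may have many bends. We look only at the points where the curve is supported from below by a tangent of a given slope. Between two such points, a small bundle satisfies every demand except those of one special kind. Each exception certifies that the optimum has to buy new items nearby. The proof itself uses only (1).

**Canonical bundles.** Name the items $1,\dots,m$ in the order of voter 1, with her favourite first. By (1),
$$p<q,\quad q\succ_x p\quad\Longrightarrow\quad q\succ_y p\ \text{ for all }y\ge x. \tag{2}$$

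Write $T_v=\mathrm{Top}_v(P)$. For $\sigma\in[0,m]$, let $v_\sigma$ be the smallest voter $v$ such that $T_y\cap[1,\sigma]\subseteq T_v$ for all $y\ge v$. Voter $n$ has this property, so $v_\sigma$ exists. Put $v_{m+1}=n$. The condition gets stronger as $\sigma$ grows, so
$$1=v_0\le v_1\le\dots\le v_{m+1}=n.$$
Let $A_\sigma=T_{v_\sigma}$.

**Lemma 2.** *For every $\sigma\in[0,m+1]$:*

1. *$T_y\cap[1,\sigma]\subseteq A_\sigma$ for all $y\ge v_\sigma$;*
2. *$T_x\cap[\sigma,m]\subseteq A_\sigma$ for all $x\le v_\sigma$.*

*Proof.* The case $\sigma=m+1$ is trivial, so let $\sigma\le m$. Part 1 is the definition.

Suppose that part 2 fails. Let $x<v_\sigma$ be the largest voter for whom some $q\ge\sigma$ lies in $T_x\setminus A_\sigma$. By the minimality of $v_\sigma$, there are $y>x$ and $p\le\sigma$ with $p\in T_y\setminus T_x$. Then $q\succ_x p$ and $p<q$. By (2), every voter from $x$ onwards ranks $q$ above $p$. In particular, $q\in T_y$.

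If $y<v_\sigma$, this contradicts the choice of $x$. If $y\ge v_\sigma$, then $p\in A_\sigma$ by part 1. Since $v_\sigma$ ranks $q$ above $p$, we get $q\in A_\sigma$, again a contradiction. ∎

In particular, for $\sigma\le\tau$,
$$A_\tau\cap[1,\sigma]\subseteq A_\sigma\qquad\text{and}\qquad A_\sigma\cap[\tau,m]\subseteq A_\tau. \tag{3}$$

Now fix $\sigma<\tau$, and put
$$B=A_\sigma\cup A_\tau,\qquad t=t(\sigma,\tau)=\lambda-|A_\sigma\cap A_\tau|.$$

Let $X_y$ be the set of items outside $B$ that voter $y$ ranks above every item of $[1,\sigma]\setminus B$. All members of $X_y$ exceed $\sigma$, so (2) gives $X_1\subseteq\dots\subseteq X_n$. Let $R$ consist of the first $t$ items to enter this chain, breaking ties arbitrarily and taking all of $X_n$ if $|X_n|<t$. For every $y$, either $X_y$ contains $t$ items of $R$, or $X_y\subseteq R$.

Symmetrically, let $X'_y$ be the set of items outside $B$ that $y$ ranks above every item of $[\tau,m]\setminus B$. Its members are smaller than $\tau$, so $X'_n\subseteq\dots\subseteq X'_1$. Define $L$ from this chain in the same way.

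The *canonical bundle* of the pair $(\sigma,\tau)$ is $C(\sigma,\tau)=B\cup R\cup L$. It contains $A_\sigma$ and $A_\tau$, and
$$|C(\sigma,\tau)\setminus A_\sigma|\le3\,t(\sigma,\tau). \tag{4}$$

The *voters of* $(\sigma,\tau)$ are the voters $y$ with $v_\sigma<y\le v_\tau$. A prefix $H$ of such a voter is *trapped* by $(\sigma,\tau)$ if $H\setminus B$ is a nonempty subset of $[\sigma+1,\tau-1]$.

**Lemma 3.** *Let $H$ be a prefix of a voter $y$ of $(\sigma,\tau)$, with $|H|\ge\lambda$. If $H$ is not trapped by $(\sigma,\tau)$, then $|H\cap C(\sigma,\tau)|\ge\lambda$.*

*Proof.* This is clear if $H\subseteq B$. Otherwise $H$ contains an item $p\notin B$ with $p\le\sigma$ or $p\ge\tau$. Both $v_\sigma$ and $v_\tau$ rank every item of $A_\sigma\cap A_\tau$ above $p$. By (1), so does $y$. Thus $H$ contains these $\lambda-t$ items.

Suppose that $p\le\sigma$. Then $X_y\subseteq H$. If $X_y$ contains $t$ items of $R$, we are done, because $R$ is disjoint from $B$.

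Otherwise $X_y\subseteq R$. By Lemma 2(1), no item of $[1,\sigma]\setminus B$ belongs to $T_y$. Voter $y$ therefore ranks all of $T_y$ above these items, and so $T_y\setminus B\subseteq X_y\subseteq R$. Hence $T_y\subseteq C(\sigma,\tau)$. Also $T_y\subseteq H$, since $|H|\ge\lambda$.

The case $p\ge\tau$ is the same, using $X'_y$, $L$ and Lemma 2(2). ∎

**Dominating a solution.** A *chain* is a sequence $0=\sigma_0<\sigma_1<\dots<\sigma_r=m+1$. Its *length* is $\sum_{i=1}^r t(\sigma_{i-1},\sigma_i)$. Every voter other than voter 1 is a voter of exactly one consecutive pair of the chain.

**Lemma 4.** *For every bundle $S$ with $|S|\ge\lambda$, there is a chain of length at most $3|S|+2\lambda$ such that*
$$\mathrm{med}_y\big(C(\sigma_{i-1},\sigma_i)\big)\ge\mathrm{med}_y(S)$$
*for every $i\in[r]$ and every voter $y$ of $(\sigma_{i-1},\sigma_i)$.*

*Proof.* Let $H_y$ be the shortest prefix of $y$ that contains $\lambda$ items of $S$. Voter $y$ has utility at least $\mathrm{med}_y(S)$ for each of its items. Call a pair $(\sigma,\tau)$ *good* if it traps $H_y$ for none of its voters $y$.

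Every pair $(\sigma,\sigma+1)$ is good. So there is a chain whose consecutive pairs are all good, and we take one with $r$ minimum. Lemma 3 gives the required inequalities. It remains to bound the length. Write $t_i=t(\sigma_{i-1},\sigma_i)$.

By minimality, for each $i\in[r-1]$ the pair $(\sigma_{i-1},\sigma_{i+1})$ traps some $H_y$. Call this set $W_i$. An item $p\le\sigma_{i-1}$ of $W_i$ lies in $A_{\sigma_{i-1}}\cup A_{\sigma_{i+1}}$. By (3), it then lies in $A_\sigma$ for every $\sigma$ with $p\le\sigma\le\sigma_{i-1}$. Together with the symmetric argument, this gives
$$W_i\cap[1,\sigma]\subseteq A_\sigma\quad(\sigma\le\sigma_{i-1}),\qquad W_i\cap[\sigma,m]\subseteq A_\sigma\quad(\sigma\ge\sigma_{i+1}). \tag{5}$$

Fix $i\in[r-2]$ and $j\in[i-2]$, and let $\sigma\in\{\sigma_{i-1},\sigma_i\}$. The first inclusion of (5) applies to $W_{i+1}$ and the second to $W_j$. Every item is at most $\sigma$ or at least $\sigma$, so $W_{i+1}\cap W_j\subseteq A_\sigma$. Consequently,
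$$W_{i+1}\cap\bigcup_{j\le i-2}W_j\ \subseteq\ A_{\sigma_{i-1}}\cap A_{\sigma_i}.$$

The right-hand side has $\lambda-t_i$ items, whereas $W_{i+1}$ contains $\lambda$ items of $S$. So at least $t_i$ items of $S$ make their first appearance in the sequence $W_1,W_2,\dots$ at one of the indices $i-1,i,i+1$. Each item is counted for at most three values of $i$. Hence $\sum_{i\le r-2}t_i\le3|S|$. The remaining terms, at most two, are each at most $\lambda$. ∎

*Proof of Theorem 2.* Compute all canonical bundles. Give the pair $(\sigma,\tau)$ the value $\sum_y\mathrm{med}_y(C(\sigma,\tau))$, where the sum is over its voters. Find a chain of maximum total value among those of length at most $3b+2\lambda$. A dynamic program indexed by the last element and the length so far does this in polynomial time.

Output $Y=\bigcup_iC(\sigma_{i-1},\sigma_i)$. By (4),
$$|Y|\le|A_0|+3(3b+2\lambda)=9b+7\lambda.$$
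Voter 1 receives $A_0=T_1$, her $\lambda$ favourite items. Apply Lemma 4 to an optimal bundle of $b$ items. It shows that the other voters together receive at least as much from $Y$ as from that bundle. ∎

Running this algorithm for every $b$ also gives a 16-approximation for the smallest number of items that reaches a given target satisfaction.

**Returning to the budget.** Deleting even one item from $Y$ can destroy most of its value, so $Y$ cannot simply be thinned out. We instead divide the voters into intervals, each of which needs few items of $Y$. The analysis uses the random sampling method of Clarkson and Shor [6].

**Lemma 5.** *Let $|Y|\ge\lambda$, $s\in[\lambda]$ and $\delta=s/\lambda$. In polynomial time, the voters can be partitioned into at most $10|Y|/(\delta^2\lambda)$ intervals $J$, each satisfying*
$$\Big|\bigcup_{v\in J}\mathrm{Top}_v(Y)\Big|\le\lambda+s-1.$$

*Proof.* Choose maximal intervals $J_1,\dots,J_r$ greedily from left to right.

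For the analysis, form $Y'\subseteq Y$ by keeping each item independently with probability $\rho=1/(\lambda+1)$. Put $\pi=(1-\rho)^\lambda\ge1/e$. A *change* is a pair of consecutive voters whose favourite items in $Y'$ differ. By (1), each item is the favourite of an interval of voters. So there are at most $|Y'|$ changes.

Fix $i<r$, and let $J$ consist of $J_i$ and the next voter. Let $x$ be the first voter of $J$, and let $T=\mathrm{Top}_x(Y)$. By maximality, $\bigcup_{v\in J}\mathrm{Top}_v(Y)$ has a subset $D\supseteq T$ of size $\lambda+s$. Let $\xi$ be the number of items of $D$ that are the favourite in $Y'$ of some voter in $J$.

With probability $1-\pi$, the favourite of $x$ lies in $T$. Each of the $s$ items of $D\setminus T$ is among the top $\lambda$ items of $Y$ for some voter in $J$. It is her favourite with probability at least $\rho(1-\rho)^{\lambda-1}=\pi/\lambda$. Thus
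$$\mathbb E\,\xi\ge1-\pi+\delta\pi.$$

The number of changes inside $J$ is at least $\xi-\mathbf 1[D\cap Y'\ne\emptyset]$. Its expectation is therefore at least
$$1-\pi+\delta\pi-\big(1-\pi(1-\rho)^s\big)\ \ge\ \pi\,(\delta-1+e^{-\delta})\ \ge\ \frac{\delta^2}{3e}\ \ge\ \frac{\delta^2}{9}.$$

Different values of $i$ account for different pairs of consecutive voters. Hence $(r-1)\delta^2/9\le\mathbb E|Y'|\le|Y|/\lambda$. The bound follows, since $|Y|/(\delta^2\lambda)\ge1$. ∎

**Theorem 3.** *Let $b\ge\lambda$ and $\delta=\min\{1,(b-\lambda+1)/\lambda\}$. Median-UK with an SC profile and unit costs has a deterministic polynomial-time $\delta^2/640$-approximation. In particular, the ratio is $1/640$ whenever $b\ge2\lambda-1$.*

*Proof.* Take $Y$ from Theorem 2, and apply Lemma 5 with $s=\delta\lambda$. This gives at most $160b/(\delta^2\lambda)$ intervals.

Since $\lambda+s-1\le\min\{b,2\lambda\}$, the budget pays for the top sets of all voters in any
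$$k=\left\lfloor\frac{b}{\lambda+s-1}\right\rfloor\ \ge\ \frac{b}{4\lambda}$$
intervals. Choose the $k$ intervals that receive the most satisfaction from $Y$, or all intervals if there are fewer than $k$. Their voters keep their satisfaction, and they account for at least a $\delta^2/640$ fraction of the satisfaction of $Y$. ∎

### 3.2 When Costs Are Arbitrary: Best-UK

**Theorem 4.** *On SC profiles with arbitrary costs, Best-UK has a deterministic $(1-\varepsilon)$-approximation with running time $m^{O(1/\varepsilon^2)}\,\mathrm{poly}(|I|,1/\varepsilon)$, where $|I|$ is the input length.*

We treat small and large $\lambda$ separately. For small $\lambda$, we sweep through the voters, as Elkind and Lackner [8] do for voter-interval ballots. Here an item can leave a voter's top $\lambda$ and return later. However, it cannot fall below position $2\lambda-1$ of the bundle in the meantime, so the sweep has little to remember.

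**Lemma 6 (†).** *On SC profiles, both Best-UK and Median-UK can be approximated within $1-\varepsilon$ in time $m^{O(\lambda)}\,\mathrm{poly}(|I|,1/\varepsilon)$.*

For large $\lambda$, the linear relaxation is almost exact on every profile. For unit costs and approval utilities, this is due to Barman, Fawzi, Ghoshal and Gürpınar [4]. Costs are handled by partial enumeration [16] and pipage rounding [1].

**Lemma 7 (†).** *If $\lambda\ge1/\varepsilon^2$, then Best-UK can be approximated within $1-2\varepsilon$ on every profile in time $m^{O(1/\varepsilon)}\,\mathrm{poly}(|I|)$.*

*Proof of Theorem 4.* Use Lemma 6 if $\lambda<4/\varepsilon^2$. Otherwise use Lemma 7 with $\varepsilon/2$. ∎

## 4 Conclusion

On single-crossing profiles, the Median and Best rules both have an FPTAS for every fixed $\lambda$, but their approximability differs when $\lambda$ is unbounded. The Best rule has a PTAS. The literal median rule for committees has a constant-factor approximation and, unless P = NP, no PTAS.

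We did not optimize the constants, and the true threshold for the median rule is open. It is also open whether Median-UK has a constant-factor approximation on these profiles for arbitrary costs, or for unit costs with $b/\lambda$ tending to $1$. Finally, our hard instances use utilities with one large gap. We do not know whether the hardness persists for Borda utilities.

## Appendix: Deferred Proofs

### A.1 Proof of Lemma 1

Let voter $v$ rank the items lexicographically by
$$(\mathrm{util}_v,\mathrm{util}_{v-1},\dots,\mathrm{util}_1,\mathrm{util}_{v+1},\dots,\mathrm{util}_n),$$
and break any remaining ties by a fixed order. A voter who is indifferent between $p$ and $q$ then copies the last earlier voter who is not indifferent. If there is none, she copies the first later one. If all voters are indifferent, they all use the fixed order.

The strict comparisons between $p$ and $q$ change direction at most once, and this procedure adds no change of direction. This is (1). ∎

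### A.2 Proof of Lemma 6

Let $\mathrm{sat}_v$ stand for either rule. Consider sequences $D_0=\emptyset,D_1,\dots,D_n$ of sets of at most $2\lambda-1$ items. Give such a sequence the price $\sum_vc(D_v\setminus D_{v-1})$ and the value $\sum_v\mathrm{sat}_v(D_v)$. The union of its sets is a bundle whose cost is at most the price and whose satisfaction is at least the value.

Conversely, given a bundle $S$, let $D_v$ consist of the items that lie in $\mathrm{Top}_x(S)\cap\mathrm{Top}_z(S)$ for some $x\le v\le z$. Let $p$ be such an item. By (1), every $q\in S$ with $q\succ_vp$ satisfies $q\succ_xp$ or $q\succ_zp$. There are at most $2\lambda-2$ such items $q$. Thus $D_v$ lies among the top $2\lambda-1$ items of $S$ for $v$.

Each item belongs to $D_v$ for an interval of voters, so the price is at most $c(S)$. Also $\mathrm{Top}_v(S)\subseteq D_v\subseteq S$, so the value equals the satisfaction of $S$. It therefore suffices to find a sequence of maximum value among those of price at most $b$. This equivalence holds for all utilities consistent with the rankings.

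Assume $\mathrm{OPT}>0$. Try all $nm$ possibilities for the largest single utility $u$ that is counted in the satisfaction of a fixed optimal bundle. For the correct guess, $0<u\le\mathrm{OPT}$. Put $\theta=\varepsilon u/(n\lambda)$, and replace every utility $w$ by $\lfloor\min(w,u)/\theta\rfloor$. The rankings remain consistent with the new utilities, and all values are integers of size at most $n^2\lambda^2/\varepsilon$.

A dynamic program stores the least price for every voter $v$, set $D_v$ and value accumulated so far. It solves the rounded instance within the stated time. The optimal bundle counts at most $n\lambda$ utilities, and rounding loses less than $\theta$ on each. The total loss is at most $\varepsilon u\le\varepsilon\,\mathrm{OPT}$. ∎

### A.3 Proof of Lemma 7

Let $H$ range over the nonempty prefixes of all voters, with ties broken arbitrarily. Let $w_H\ge0$ be the voter's utility for the last item of $H$ minus her utility for the next item, where the latter is $0$ if $H=P$. The objective is
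$$f(Z)=\sum_Hw_H\min(\lambda,|Z\cap H|),$$
which is monotone and submodular.

Put $k=\lceil1/\varepsilon\rceil$, and try all feasible bundles of at most $k$ items. If the optimal bundle $S$ is larger, let $Q$ consist of the first $k$ items chosen greedily from $S$ by marginal value. By submodularity, each remaining item of $S$ has marginal value at most $f(Q)/k\le\varepsilon\,\mathrm{OPT}$ with respect to $Q$. Guess $Q$, and discard all other items whose marginal value exceeds $f(Q)/k$.

By linear programming, maximize
$$\sum_Hw_H\min\Big(\lambda,\sum_{p\in H}x_p\Big)$$
subject to $0\le x\le1$, $\sum_pc(p)x_p\le b$, and $x_p=1$ for $p\in Q$. For the correct guess, the maximum is at least OPT.

Let $F(x)$ be the expected value of $f$ when each item $p$ is chosen independently with probability $x_p$. It can be computed exactly in polynomial time, by tabulating the distribution of each $|Z\cap H|$.

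We claim that a sum $X$ of independent Bernoulli variables with mean $\nu$ satisfies
$$\mathbb E\min(\lambda,X)\ge\Big(1-\frac1{2\sqrt\lambda}\Big)\min(\lambda,\nu).$$
By lowering the probabilities, we may assume $\nu\le\lambda$. Put $d=\lambda-\nu$. Since $\operatorname{Var}X\le\nu$,
$$\mathbb E\max(0,X-\lambda)=\frac{\mathbb E|X-\lambda|-d}{2}\le\frac{\sqrt{\nu+d^2}-d}{2}\le\frac{\nu}{2\sqrt\lambda}.$$
The last step uses $(d+\nu/\sqrt\lambda)^2-(\nu+d^2)=\nu d\,(2/\sqrt\lambda-1/\lambda)\ge0$. This proves the claim, and it gives $F(x)\ge(1-\varepsilon/2)\,\mathrm{OPT}$.

While two coordinates $p,q$ are fractional, consider the line through $x$ in direction $e_p/c(p)-e_q/c(q)$. The cost is constant on this line. The function $F$ is convex on it, because $F$ is multilinear and has nonpositive mixed derivatives. Move to the better endpoint within the unit cube. This makes another coordinate integral and does not decrease $F$.

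At most one fractional coordinate remains at the end, and we set it to $0$. All items of $Q$ are present, so submodularity bounds the loss by $f(Q)/k\le\varepsilon\,\mathrm{OPT}$. The resulting bundle is feasible and has value at least $(1-2\varepsilon)\,\mathrm{OPT}$. ∎
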